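\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Look-Back Versus Verification in Run-Time Monitoring: Exact Dimension-Free Thresholds for Identical Plants Coupled by a Lipschitz Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Run-time safety monitors for systems with neural network components usually bound the output of the current network and then move on. This paper determines when that is enough, and how far back a monitor must go when it is not. The system consists of $d$ copies of a detectable discrete-time linear plant, coupled by a time-varying network with Euclidean Lipschitz constant $\beta$. A monitor has look-back $N$ if it can consult the networks of the last $N+1$ samples. For every plant and every $N$, a threshold $\beta_N$ is identified and characterized by linear matrix inequalities. If $\beta<\beta_N$, a fixed number of forward passes per sample, independent of $d$ and of the network, gives guaranteed state bounds that converge exponentially to a multiple of the noise level. The thresholds increase to the distance to undetectability $\delta$, above which no convergent monitor exists for $d\ge2$. If $\beta_N<\beta<\delta$ and $d$ is large, then every estimator with look-back $N$ and at most $e^{cd}$ calls per sample, randomized or not, has a worst-case error that grows exponentially for $e^{cd}$ samples, even without noise. A call is an exact evaluation of one network or any one-bit question about its weights, which covers bound propagation and complete verifiers with finite-precision outputs. In this worst-case, dimension-free sense, verification does not raise the tolerable Lipschitz constant above what forward passes achieve, whereas one more step of look-back can.
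\end{abstract}

\section{Introduction}

When a neural network sits inside a dynamical system, safety depends on state variables that are often not measured. Verifying the network beforehand is expensive, since even simple properties of networks with rectified linear units (ReLU) are NP-hard to decide \cite{katz}. Xiang \cite{xiang} proposed to use measurement feedback instead, and to compute lower and upper bounds on the state while the system runs. In that design, an interval observer passes its current box through two auxiliary networks, and its gains are found by linear programming. If the network is driven by the measured output, the gains do not depend on the network at all. If it is driven by the state, the convergence condition involves products of the absolute weight matrices and is only sufficient.

Later work has improved the way in which the network is bounded. Wang et al.\ \cite{wang} describe the activation functions by quadratic constraints. Lan et al.\ \cite{lan} replace the auxiliary networks by mixed-integer programs that return the exact output range at every sample. This raises a basic question about the approach. How much can better run-time verification achieve, and what else can a monitor do when verification is not enough?

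Observer theory gives partial answers. Luenberger observers for Lipschitz systems go back to Thau \cite{thau}. Their convergence conditions, and the relation of those conditions to the distance to unobservability, are studied in \cite{raj,rajcho,aboky}. Further sufficient conditions use a sliding window of past data \cite{gasmi}. Moving horizon estimators are stable under suitable detectability assumptions, but they solve a generally nonconvex problem to global optimality \cite{knuefer}, or rely on an auxiliary observer that already converges \cite{schiller}. For linear systems, the gap between $H_\infty$ filtering and smoothing is well understood \cite{nagpal,mirkin}. A smoother, however, delays its estimate, while a safety monitor must bound the present state.

This paper answers the question for $d$ copies of a detectable discrete-time linear plant coupled by a time-varying network with Euclidean Lipschitz constant $\beta$. The deciding resource is the \emph{look-back} $N$, the number of samples for which a past network can still be consulted. Two numbers $\beta_N\le\delta$ are defined from the matrices of a single plant, and the following results are proved.
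\begin{enumerate}
\item If $\beta<\beta_N$, an explicit monitor with look-back $N$ converges globally. It uses a fixed number of forward passes per sample. Its gains, its rate and this number are the same for every $d$ and every network (Theorems \ref{thm:monitor} and \ref{thm:feasible}).
\item If $\beta_N<\beta<\delta$ and $d$ is large, every estimator with look-back $N$ has a worst-case error that grows exponentially for $e^{cd}$ samples. This holds even if it is randomized, has unlimited memory and computing power, and obtains at each sample $e^{cd}$ evaluations or arbitrary bits of information, each about one network (Theorem \ref{thm:lower}).
\item The thresholds $\beta_N$ tend to $\delta$ as $N\to\infty$. For $\beta>\delta$ and $d\ge2$ there is no convergent monitor of any kind (Theorem \ref{thm:limit}).
\end{enumerate}
The main contribution is that the first two statements meet, for every plant and every finite $N$. At any threshold $\beta_N<\delta$, the cost of dimension-free monitoring jumps from constant to at least exponential. To our knowledge, neither these thresholds nor a lower bound for monitors with access to arbitrary verifiers has been given before. The boundary case $\beta=\beta_N$ is not decided here.

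Several tools are borrowed. The monitor propagates an ellipsoid obtained by summing quadratic constraints, as in set-membership and indefinite quadratic estimation \cite{bertsekas,savkin,hassibi}. Its analysis uses a Hilbert space form of Finsler's lemma \cite{hestenes}, and Carleman-type weights treated by the localization method of \cite{cycon}. The lower bound superposes time shifts of a trajectory, as in the lossless S-procedure \cite{megretski}. It hides them in nearly orthogonal directions, in the tradition of oracle complexity \cite{nemirovski}, and uses ideas from pointer chasing and distributed estimation \cite{nisan,braverman}.

Section II describes the model and defines the thresholds. Section III constructs the monitor, and Section IV proves the matching lower bound. Section V treats a vehicle platoon and the continuous-time model of \cite{xiang}. Section VI concludes.

\emph{Notations:} For vectors and matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean (Frobenius) norm and inner product, and $|\xi|_P^2=\mathrm{tr}(\xi^\top P\xi)$. The spectral norm is $\|\cdot\|$, the pseudoinverse is $(\cdot)^\dagger$, and $\otimes$ is the Kronecker product. The symbol $\mathrm{col}$ stacks blocks, and $\succeq$ is the semidefinite order. A quadratic form on square-summable sequences is \emph{coercive} if it dominates a positive multiple of $\sum_j|\xi_j|^2$. Total variation distance is $\mathrm{TV}$, and $I(\cdot\,;\cdot)$ is mutual information in bits.

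\section{System Description and Problem Formulation}

\subsection{Plants Coupled by a Neural Network}

Fix $A\in\R^{n_x\times n_x}$, $B\in\R^{n_x\times n_w}$, $C\in\R^{n_y\times n_x}$ and $H\in\R^{n_z\times n_x}$. For $d\ge1$, consider
\begin{equation}\label{eq:sys}
\begin{cases}
x(t+1)=Ax(t)+Bw(t)+e(t),\qquad w(t)=\Phi_t(Hx(t)),\\
y(t)=Cx(t)+v(t),
\end{cases}
\end{equation}
for $t=0,1,\ldots$. Each column of $x(t)\in\R^{n_x\times d}$ is the state of one plant. The network $\Phi_t:\R^{n_z\times d}\to\R^{n_w\times d}$ may couple all the columns.

\begin{assumption}\label{as:main}
The pair $(A,C)$ is detectable. For known $\beta>0$ and $R_0,\omega\ge0$, and for all $t,z,z'$,
\[
|\Phi_t(z)-\Phi_t(z')|\le\beta|z-z'|,\qquad |x(0)|\le R_0,\qquad |e(t)|\le\omega,\qquad |v(t)|\le\omega .
\]
\end{assumption}

This assumption is in force throughout. A choice of networks, initial state and noises that satisfies it is called a \emph{run}.

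\begin{remark}
The case $d=1$ is a general Lipschitz system with a linear output. In particular, $B=H=I$ and $\Phi_t=f+\Phi(\cdot,u(t))$ give the discrete-time form of the model in \cite{xiang}. The dependence on $t$ represents a known input or online retraining. A valid $\beta$ can be obtained from spectral norms or by semidefinite programming \cite{fazlyab}. The conditions of \cite{xiang} use entrywise bounds, so for an individual network they need not be comparable with those below.
\end{remark}

\subsection{Problem Statement}

\begin{definition}\label{def:call}
A \emph{call} to $\Phi_s$ is either an exact evaluation at a chosen point or the answer to an arbitrary yes-or-no question about that network, including its weights. An \emph{estimator with look-back $N$} receives $y(t)$ at time $t$, adaptively makes calls to networks $\Phi_s$ with $t-N\le s\le t$, and outputs an estimate $\hat x(t)$. It may be randomized, it remembers all measurements and answers, and its computation is unrestricted.
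\end{definition}

Running auxiliary networks, a Jacobian computation or a complete verifier on $\Phi_s$, and reading $b$ bits of the result, counts as $b$ calls. The running time of the verifier is not charged.

\begin{definition}
A \emph{convergent monitor} with constants $\Gamma>0$ and $\rho\in(0,1)$ is an estimator that also outputs a radius $R(t)$ such that, on every run and for all $t$,
\[
|x(t)-\hat x(t)|\le R(t)\le\Gamma(\rho^tR_0+\omega).
\]
\end{definition}

Subtracting and adding $R(t)$ in every entry of $\hat x(t)$ gives the bounds $\underline x(t)\le x(t)\le\overline x(t)$ needed for safety monitoring.

\begin{problem}\label{prob}
Given $A,B,C,H,\beta$ and $N$, find for every $d$ a convergent monitor with look-back $N$, such that $\Gamma$ and $\rho$ do not depend on $d$ and the number of calls per sample is $e^{o(d)}$.
\end{problem}

The answer depends on the motions of one plant that the sensors do not see. The \emph{distance to undetectability} $\delta\in[0,\infty]$ is the infimum of the numbers $\beta\ge0$ for which there are complex $\lambda,x,w$ with
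\begin{equation}\label{eq:zero}
|\lambda|\ge1,\qquad x\ne0,\qquad \lambda x=Ax+Bw,\qquad Cx=0
\end{equation}
and $|w|\le\beta|Hx|$.

Next, consider real square-summable sequences $\xi=(\xi_j)_{j\ge0}$ with $\xi_j=(x_j,w_j)\in\R^{n_x+n_w}$. The index $j$ is the age of a sample, so it increases into the past. Write
\[
\psi_j(\xi)=|w_j|^2-\beta^2|Hx_j|^2,\qquad
D_j(\xi)=|Cx_j|^2+|x_j-Ax_{j+1}-Bw_{j+1}|^2,\qquad D=\sum_{j\ge0}D_j .
\]

\begin{definition}
A \emph{silent past} is such a sequence with $D(\xi)=0$. Silent pasts form a closed subspace $\cS$. An \emph{$N$-profile} is a sequence
\[
0\le\pi_0\le\cdots\le\pi_N=\pi_{N+1}=\cdots=1 .
\]
The \emph{look-back threshold} is $\beta_N=\min\{\delta,\beta_N^*\}$, where $\beta_N^*$ is the supremum of the numbers $\beta\ge0$ for which some $N$-profile satisfies
\begin{equation}\label{eq:profile}
\sum_{j\ge0}\pi_j\big(|w_j|^2-\beta^2|Hx_j|^2\big)\ge0\qquad\text{for all }\xi\in\cS .
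\end{equation}
\end{definition}

Clearly $\beta_0\le\beta_1\le\cdots\le\delta$. One may think of $\pi_j$ as the weight that a monitor has placed on the Lipschitz inequality for the network of age $j$. This weight can grow only while that network can be called.

The following lemma turns $\beta<\delta$ into an inequality for sequences.

\begin{lemma}\label{lem:freq}
If $\beta<\delta$, there are $\mu_0,\eta>0$ such that, for all complex $x,w$ and $|\zeta|\le1$,
\begin{equation}\label{eq:freq}
|w|^2-\beta^2|Hx|^2+\mu_0|Cx|^2+\mu_0|x-\zeta(Ax+Bw)|^2\ge\eta(|x|^2+|w|^2).
\end{equation}
Consequently, for $\alpha\in[0,1]$ and every square-summable $(\xi_j)_{j\in\mathbb Z}$,
\begin{equation}\label{eq:parseval}
\sum_{j\in\mathbb Z}\Big(\psi_j(\xi)+\mu_0|Cx_j|^2+\mu_0|x_j-\alpha(Ax_{j+1}+Bw_{j+1})|^2\Big)\ge\eta\sum_{j\in\mathbb Z}|\xi_j|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Work on the compact set $|x|^2+|w|^2=1$, $|\zeta|\le1$. Suppose both terms containing $\mu_0$ vanish. Then either $x=0$, or $\zeta\ne0$ and \eqref{eq:zero} holds with $\lambda=1/\zeta$. In both cases $|w|^2-\beta^2|Hx|^2>0$. By compactness, the left side of \eqref{eq:freq} has a positive minimum for large $\mu_0$. Parseval's identity and \eqref{eq:freq} on the circle $|\zeta|=\alpha$ give \eqref{eq:parseval}.
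\end{proof}

\section{Run-Time Monitor Design}

The monitor keeps an estimate $\hat\xi=\mathrm{col}(\hat x_j,\hat w_j)_{j=0}^N$ of the window
\[
\xi(t)=\mathrm{col}\big(x(t-j),w(t-j)\big)_{j=0}^N .
\]
At each sample it shifts the window, and then evaluates the networks of the window $k$ times at the current estimates. Each of these $k$ sweeps is followed by a linear correction.

For weights $\theta_0,\ldots,\theta_N\ge0$, define matrices $E$ and $F$ on windows by
\[
E\xi=\mathrm{col}(\sqrt{\theta_j}\,Hx_j)_{j=0}^N,\qquad F\xi=\mathrm{col}(\sqrt{\theta_j}\,w_j)_{j=0}^N .
\]
For an extended window $\zeta=\mathrm{col}(x_j,w_j)_{j=0}^{N+1}$, let $U_0\zeta$ and $U_1\zeta$ consist of the blocks $0,\ldots,N$ and $1,\ldots,N+1$, respectively. Let $G\zeta=\mathrm{col}(Cx_0,\;x_0-Ax_1-Bw_1)$. For a symmetric matrix $P$, put $Q=P-F^\top F+\beta^2E^\top E$. The design conditions are
\begin{align}
&P\succeq I,\qquad P\succeq\tfrac1kF^\top F,\qquad Q\succeq\tfrac{\beta^2}{k}E^\top E,\label{eq:lmi1}\\
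&U_0^\top QU_0\preceq\rho^2U_1^\top PU_1+\mu G^\top G .\label{eq:lmi2}
\end{align}
For fixed $\beta$, $k$ and $\rho$, these are linear matrix inequalities in $P$, $\theta$ and $\mu>0$. They involve neither $d$ nor the weights of the network. Define
\[
Q_i=Q+\tfrac ik(P-Q)\quad(0\le i\le k),\qquad L_i=\tfrac1kQ_i^\dagger F^\top\quad(1\le i\le k).
\]
For $t<0$, set $x(t)=0$, $w(t)=0$ and $\Phi_t=0$.

\begin{algorithm}[ht]
\caption{Monitor with Look-Back $N$}\label{alg}
Set $\hat\xi=0$\;
\For{$t=0,1,\ldots$}{
Let $\hat\zeta$ be the least-norm minimizer of $J(\zeta)=\rho^2|U_1\zeta-\hat\xi|_P^2+\mu|G\zeta-\mathrm{col}(y(t),0)|^2$\;
Set $\hat\xi\leftarrow U_0\hat\zeta$\;
\For{$i=1,\ldots,k$}{
Evaluate $f=\mathrm{col}\big(\sqrt{\theta_j}\,\Phi_{t-j}(H\hat x_j)\big)_{j=0}^N$ and set $\hat\xi\leftarrow\hat\xi+L_i(f-F\hat\xi)$\;}
Output $\hat x(t)=\hat x_0$ and $R(t)=\big(\mu\rho^{2t}R_0^2+2\mu\omega^2/(1-\rho^2)\big)^{1/2}$\;}
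\end{algorithm}

\begin{theorem}\label{thm:monitor}
If \eqref{eq:lmi1} and \eqref{eq:lmi2} hold with $\rho\in(0,1)$, then Algorithm \ref{alg} is a convergent monitor with look-back $N$ for every $d\ge1$, with constants independent of $d$. Each sample requires at most $k(N+1)$ network evaluations and $O(d)$ further arithmetic operations.
\end{theorem}

\begin{proof}
Let $V(t)=|\xi(t)-\hat\xi|_P^2$ at the end of sample $t$, so that $V(-1)=0$. Let $\zeta$ be the true extended window at time $t$. A nonnegative quadratic function is at least its quadratic part evaluated at the displacement from a minimizer. Hence \eqref{eq:lmi2} gives
\begin{equation}\label{eq:time}
|\xi(t)-U_0\hat\zeta|_Q^2\le J(\zeta)=\rho^2V(t-1)+\mu|v(t)|^2+\mu|e(t-1)|^2,
\end{equation}
where $e(-1)$ stands for $x(0)$.

Now consider sweep $i$. The matrix $M_i=Q_{i-1}-\frac{\beta^2}{k}E^\top E$ is affine in $i$, with $M_1=Q-\frac{\beta^2}kE^\top E$ and $M_k=P-\frac1kF^\top F$. By \eqref{eq:lmi1}, $M_i\succeq0$ for $1\le i\le k$. Let $\tilde\xi=\xi(t)-\hat\xi$ before the sweep. The Lipschitz inequalities for the $N+1$ networks give
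\[
|F\tilde\xi-(f-F\hat\xi)|^2=|F\xi(t)-f|^2\le\beta^2|E\tilde\xi|^2 .
\]
Therefore
\[
|\tilde\xi|^2_{Q_{i-1}}\ge|\tilde\xi|^2_{M_i}+\tfrac1k|F\tilde\xi-(f-F\hat\xi)|^2 .
\]
The right side is a nonnegative quadratic function of $\tilde\xi$. Its quadratic part has matrix $M_i+\frac1kF^\top F=Q_i$, and $L_i(f-F\hat\xi)$ is a minimizer. It follows that
\[
|\tilde\xi-L_i(f-F\hat\xi)|_{Q_i}^2\le|\tilde\xi|^2_{Q_{i-1}} .
\]
Since $Q_0=Q$ and $Q_k=P$, the right side of \eqref{eq:time} bounds $V(t)$. Summing this recursion and using $P\succeq I$ yields $|x(t)-\hat x(t)|^2\le V(t)\le R(t)^2$. Apart from the evaluations, all updates multiply the $d$ columns by fixed matrices.
\end{proof}

It remains to show that the design conditions are feasible up to $\beta_N$. The first step is a Finsler-type lemma of the kind found in \cite{hestenes}.

\begin{lemma}\label{lem:finsler}
Let $\beta<\delta$. Let $q$ be a quadratic form that differs from $\sum_{j\ge0}\psi_j$ by a form in finitely many coordinates. If $q>0$ on $\cS\setminus\{0\}$, then $q+\mu D$ is coercive for all large $\mu$.
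\end{lemma}

\begin{proof}
Extend $\xi$ by zero to $j<0$ and apply \eqref{eq:parseval} with $\alpha=1$. The only extra term is $\mu_0|Ax_0+Bw_0|^2$. Thus $q+\mu_0D=q_c+q_f$, where $q_c\ge\eta\sum_j|\xi_j|^2$ and $q_f$ involves finitely many coordinates.

Suppose the claim fails. Then there are unit sequences $\xi^i$ with $q(\xi^i)+iD(\xi^i)\le1/i$. Pass to a subsequence with a weak limit $\xi$. Since $q$ is bounded, $D(\xi^i)\to0$, and hence $\xi\in\cS$. For $i\ge\mu_0$ we have $q_c(\xi^i)+q_f(\xi^i)\le1/i$. Weak continuity of $q_f$ gives $q_f(\xi)\le-\eta$, so $\xi\ne0$. Weak lower semicontinuity of $q_c$ gives $q(\xi)=q_c(\xi)+q_f(\xi)\le0$, a contradiction.
\end{proof}

From now on, let $\kappa=\|[A\;\;B]\|$.

\begin{lemma}\label{lem:lmi}
Let $\beta<\delta$. Suppose that an $N$-profile with $\pi_0>0$ and a number $\gamma>0$ satisfy
\begin{equation}\label{eq:strict}
\sum_{j\ge0}\pi_j\psi_j(\xi)\ge\gamma\sum_{j\ge0}\pi_j|\xi_j|^2\qquad\text{for all }\xi\in\cS .
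\end{equation}
Then for every integer $k>\max\{1,\beta^2\kappa^2\|H\|^2\}/\gamma$, conditions \eqref{eq:lmi1} and \eqref{eq:lmi2} are feasible with some $\rho\in(0,1)$.
\end{lemma}

\begin{proof}
Put $\pi_{-1}=0$ and $\Delta_j=\pi_j-\pi_{j-1}$. Then $0\le\Delta_j\le\pi_j$, and $\Delta_j=0$ for $j>N$. Write $\xi'=(\xi_1,\xi_2,\ldots)$, and consider
\[
q_1=\sum_{j\ge0}\pi_j\psi_j(\xi)-\frac1k\sum_{j=0}^N\Delta_j|w_j|^2,\qquad
q_2=|w_0|^2+\sum_{j\ge0}\pi_j\psi_j(\xi')-\frac{\beta^2}k\sum_{j=0}^N\Delta_j|Hx_j|^2 .
\]
By \eqref{eq:strict}, $q_1>0$ on $\cS\setminus\{0\}$. If $\xi\in\cS$, then $\xi'\in\cS$ and $|x_j|\le\kappa|\xi_{j+1}|$. Hence
\[
q_2\ge|w_0|^2+\big(\gamma-\beta^2\kappa^2\|H\|^2/k\big)\sum_{j\ge0}\pi_j|\xi_{j+1}|^2 ,
\]
which is positive unless $\xi=0$. By Lemma \ref{lem:finsler}, both $q_1+\mu D$ and $q_2+\mu D$ are coercive for some $\mu$. They remain so when $A,B$ in $D$ are replaced by $A/\rho,B/\rho$, provided that $\rho<1$ is close to $1$.

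Set $\theta_j=\rho^{2j}\Delta_j$. On sequences with $\sum_j\rho^{2j}|\xi_j|^2<\infty$, define
\[
\mathcal V(\xi)=\sum_{j\ge0}\rho^{2j}\big(\pi_j\psi_j(\xi)+\mu D_j(\xi)\big).
\]
Let $E$ and $F$ act on the first $N+1$ blocks. Comparing coefficients gives
\begin{equation}\label{eq:shift}
\mathcal V(\xi)-|F\xi|^2+\beta^2|E\xi|^2=\rho^2\mathcal V(\xi')+\mu D_0(\xi).
\end{equation}
Evaluate the two coercive forms at $(\rho^j\xi_j)_{j\ge0}$. For some $\eta'>0$, this gives
\begin{equation}\label{eq:two}
\mathcal V(\xi)\ge\tfrac1k|F\xi|^2+\eta'\sum_{j\ge0}\rho^{2j}|\xi_j|^2,\qquad
\rho^2\mathcal V(\xi')+\mu D_0(\xi)\ge\tfrac{\beta^2}k|E\xi|^2 .
\end{equation}
For the second inequality we set $w_0=0$, which is allowed because neither side depends on $w_0$.

Let $P$ be the matrix of the form obtained by minimizing $\mathcal V$ over all $\xi_j$ with $j>N$. The same minimization of \eqref{eq:shift} has matrix $Q$. By \eqref{eq:two}, $P$ is positive definite and the last two conditions in \eqref{eq:lmi1} hold. Minimizing \eqref{eq:shift} only over $j>N+1$ gives $\rho^2|U_1\zeta|_P^2+\mu|G\zeta|^2$, which is therefore at least $|U_0\zeta|_Q^2$. This is \eqref{eq:lmi2}. Finally, multiply $P$, $\theta$ and $\mu$ by a common constant to obtain $P\succeq I$.
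\end{proof}

\begin{theorem}\label{thm:feasible}
If $\beta<\beta_N$, then \eqref{eq:lmi1} and \eqref{eq:lmi2} are feasible for some $k$ and $\rho\in(0,1)$. Thus Algorithm \ref{alg} solves Problem \ref{prob} with a number of evaluations per sample that depends only on $A,B,C,H,\beta$ and $N$.
\end{theorem}

\begin{proof}
Choose $\beta'\in(\beta,\beta_N)$ and a profile that satisfies \eqref{eq:profile} for $\beta'$. On $\cS$ we then have $\sum_j\pi_j\psi_j\ge(1-\beta^2/\beta'^2)\sum_j\pi_j|w_j|^2$. If $l$ is the first index with $\pi_l>0$, it follows that
\begin{equation}\label{eq:induct}
\sum_{j\ge0}\pi_j\psi_j\ge\gamma'\sum_{j\ge l}|w_j|^2\quad\text{on }\cS,\text{ for some }\gamma'>0 .
\end{equation}
Choose $L$ such that $A-LC$ has spectral radius less than $1$. Every silent past satisfies $x_j=\sum_{i\ge0}(A-LC)^iBw_{j+1+i}$. Hence there is a constant $c_0$ such that
\begin{equation}\label{eq:detect}
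\sum_{j\ge p}|x_j|^2\le c_0\sum_{j>p}|w_j|^2\qquad\text{for all }p\ge0,\ \xi\in\cS .
\end{equation}
If $l>0$, raise $\pi_{l-1}$ from $0$ to a small positive number. By \eqref{eq:detect} with $p=l-1$, the new profile satisfies \eqref{eq:induct} with $l-1$ in place of $l$. Repeating this step leads to $l=0$. Then \eqref{eq:detect} with $p=0$ gives \eqref{eq:strict}, and Lemma \ref{lem:lmi} applies.
\end{proof}

The next theorem identifies the limit of the thresholds and bounds the look-back needed to approach it.

\begin{theorem}\label{thm:limit}
The following statements hold.
\begin{enumerate}
\item Let $\beta<\delta$, and let $\mu_0,\eta>0$ satisfy \eqref{eq:freq} whenever $Cx=0$. For any positive integer $\ell\ge4\kappa\sqrt{\mu_0/\eta}$, the hypothesis of Lemma \ref{lem:lmi} holds with $N=\ell^2-1$ and $\gamma=\eta/2$. In particular, $\beta_N\to\delta$ as $N\to\infty$.
\item If $\beta>\delta$ and $d\ge2$, no convergent monitor exists for $R_0>0$ and $\omega=0$, even with full knowledge of all the networks.
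\end{enumerate}
\end{theorem}

\begin{proof}
For $j\in\mathbb Z$, let $\alpha_j=\min\{1,\max\{0,(j+1)/\ell^2\}\}$. Then $\pi_j=\prod_{i\ge j}\alpha_i^2$, $j\ge0$, is an $N$-profile with $\pi_0>0$. Given $\xi\in\cS$, put $\bar\xi_j=\sqrt{\pi_j}\,\xi_j$ for $j\ge0$ and $\bar\xi_j=0$ for $j<0$. With $h_j=A\bar x_j+B\bar w_j$, we have for every $j\in\mathbb Z$
\[
C\bar x_j=0,\qquad \bar x_j=\alpha_jh_{j+1},\qquad |h_j|\le\kappa|\bar\xi_j| .
\]
Let $\chi(i)$ be proportional to $\max\{0,\ell-|i|\}$, with $\sum_i\chi(i)^2=1$. Direct summation gives $\sum_i(\chi(i+1)-\chi(i))^2\le3/\ell^2$.

For each $p\in\mathbb Z$, apply \eqref{eq:parseval} with $\alpha=\alpha_p$ to the sequence $(\chi(j-p)\bar\xi_j)_j$. This uses \eqref{eq:freq} only for $Cx=0$. The residual at index $j$ is
\[
\Big[\chi(j-p)(\alpha_j-\alpha_p)+\alpha_p\big(\chi(j-p)-\chi(j+1-p)\big)\Big]h_{j+1}.
\]
We have $|\alpha_j-\alpha_p|\le1/\ell$ whenever $\chi(j-p)\ne0$. The squares of the bracket therefore sum over $p$ to at most $2/\ell^2+6/\ell^2$. Adding the inequalities for all $p$ gives
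\[
\sum_j\pi_j\psi_j(\xi)\ge\Big(\eta-\frac{8\mu_0\kappa^2}{\ell^2}\Big)\sum_j\pi_j|\xi_j|^2\ge\frac\eta2\sum_j\pi_j|\xi_j|^2 .
\]
This is \eqref{eq:strict}, and it also shows that $\beta_N\ge\beta$.

For the second statement, take a solution of \eqref{eq:zero} with $|w|\le\beta|Hx|$ and $|x|=R_0$. Detectability implies $Hx\ne0$. Regard the first two columns of a real matrix as the real and imaginary parts of a complex vector, and let the other columns be zero. The linear network $\Phi(z)=w(Hx)^*z/|Hx|^2$ is $\beta$-Lipschitz. With this network, both $\lambda^tx$ and $-\lambda^tx$ are noise-free trajectories with $y\equiv0$. A valid radius must then satisfy $R(t)\ge R_0$ for all $t$.
\end{proof}

\begin{remark}
For $B=H=I$ the cost can be bounded without reference to the size of the plant. Suppose $\delta<\infty$ and $\beta=(1-\epsilon)\delta$ with $0<\epsilon\le1/2$. Put $\Lambda=\|A\|+\delta$. If $Cx=0$, $|\zeta|\le1$ and $u=x-\zeta(Ax+w)$, then
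\[
\delta|x|\le|w|+\Lambda|u| .
\]
This follows from the definition of $\delta$ when $|\zeta|\ge1/\Lambda$, and from the triangle inequality otherwise. Hence $\delta^2|x|^2\le|w|^2/(1-\epsilon)+\Lambda^2|u|^2/\epsilon$. Multiplying by $(1-\epsilon)(1-\epsilon/2)$ shows that Theorem \ref{thm:limit} applies with $\mu_0=\Lambda^2/\epsilon$ and $\eta=\frac\epsilon4\min\{2,\delta^2\}$. Thus $N=O(\epsilon^{-2})$ and $k=O(\epsilon^{-1})$ suffice, with constants that depend only on $\|A\|$ and $\delta$.
\end{remark}

\begin{remark}
If the network is driven by the output, that is, $H=C$, then $\beta_0=\delta=\infty$. This corresponds to the network-independent design of \cite[Corollary 1]{xiang}. More generally, $\delta=\infty$ exactly when $Hx=0$ for every solution of \eqref{eq:zero}. By Theorem \ref{thm:limit}, these are precisely the plants for which, whatever $\beta$ is, Problem \ref{prob} is solvable for some $N$.
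\end{remark}

\section{Limits of Run-Time Verification}

This section shows that no estimator with look-back $N$ improves on the threshold of Algorithm \ref{alg} at subexponential cost. Throughout, fix
\[
\beta_N<\beta'<\beta<\delta .
\]
Constants may depend on $A,B,C,H,N,\beta$ and $\beta'$, but not on $d$, the horizon $T$ or the number of calls.

The hard trajectory is a sum of time shifts of one silent past. Each shift lies in its own random direction, and the measurements reveal at most one new direction per sample. Each network stores the correct response among many decoys, arranged in a tree with $N+1$ levels. The estimator can descend one level per sample, so it loses access to the network just before it could learn which leaf matters.

The first lemma obtains the silent past by duality. Group the ages into levels $J_i=\{i\}$ for $0\le i<N$ and $J_N=\{N,N+1,\ldots\}$.

\begin{lemma}\label{lem:witness}
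There are $r>1$, an integer $d_1$, and matrices $X_j\in\R^{n_x\times d_1}$, $W_j\in\R^{n_w\times d_1}$ and $Z_j=HX_j$, $j\ge0$, with the following properties.
\begin{enumerate}
\item $CX_j=0$, $\;rX_j=AX_{j+1}+BW_{j+1}$, and $\sum_j(|X_j|+|Z_j|+|W_j|)\le1$.
\item For $j\in J_i$ there is a decomposition $W_j=\sum_{l=i}^NW_{jl}$ into mutually orthogonal matrices. The numbers
\[
a_l=\sum_{j\in J_l}|Z_j|^2,\qquad m_{il}=\sum_{j\in J_i}|W_{jl}|^2
\]
satisfy $a_N>0$ and
\begin{equation}\label{eq:capacity}
\sum_{i=0}^lm_{il}\le\beta'^2a_l\qquad(0\le l\le N).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi\in\cS$, let $S_i(\xi)=\sum_{j\ge i}(|w_j|^2-\beta'^2|Hx_j|^2)$. Finite sums of the vectors $(S_i(\xi))_{i=0}^N$ form a convex cone. Suppose this cone missed the open negative orthant. Separation would give $\Delta_i\ge0$ with $\sum_i\Delta_i=1$ and $\sum_i\Delta_iS_i\ge0$ on $\cS$. The profile $\pi_j=\sum_{i\le\min\{j,N\}}\Delta_i$ would then satisfy \eqref{eq:profile} for $\beta'$, although $\beta'>\beta_N=\beta_N^*$. Hence there are finitely many silent pasts $\xi^p$ with
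\begin{equation}\label{eq:negative}
\sum_pS_i(\xi^p)<0\qquad(0\le i\le N).
\end{equation}

These can be chosen to decay exponentially. To see this, consider the silent past of least norm with a prescribed admissible first term. It depends linearly on that term, so its squared norm is at most $c_1|\xi_0|^2$ for a constant $c_1$. Each of its tails also has least norm for its own first term, because tails with the same first term can be exchanged. The tail energies $\mathcal E_j=\sum_{i\ge j}|\xi_i|^2$ thus satisfy $\mathcal E_j\le c_1(\mathcal E_j-\mathcal E_{j+1})$, and they decay geometrically. Replacing a sufficiently distant tail of each $\xi^p$ by the least-norm tail preserves \eqref{eq:negative}.

Let $X_j$ and $W_j$ have the columns $r^jx_j^p$ and $r^jw_j^p$. For $r>1$ close to $1$, and after a common rescaling, the first property holds. Moreover, with $m_i=\sum_{j\in J_i}|W_j|^2$,
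\[
\sum_{l\ge i}m_l<\beta'^2\sum_{l\ge i}a_l\qquad(0\le i\le N).
\]
In particular $a_N>0$. Give level $l$ the capacity $\beta'^2a_l$. For $i=N,N-1,\ldots,0$ in turn, distribute the amount $m_i$ over the unused capacity of the levels $l\ge i$. The displayed inequalities guarantee that there is room. This yields $m_{il}\ge0$ with $\sum_{l\ge i}m_{il}=m_i$ and \eqref{eq:capacity}.

Finally, tensor all the matrices with a fixed unit row vector $u\in\R^{N+1}$, which changes no norms. For each $i$ with $m_i>0$, there are orthonormal row vectors $u_{il}$ such that $u=\sum_{l\ge i}\sqrt{m_{il}/m_i}\,u_{il}$. The terms $\sqrt{m_{il}/m_i}\,W_j\otimes u_{il}$ give the required decomposition of $W_j\otimes u$ for $j\in J_i$. If $m_i=0$, all terms are zero.
\end{proof}

The networks are constructed next. Let $a_*$ be the least positive $a_l$. Choose $\sigma\in(0,1/2)$, an integer $n_0$ and $\epsilon>0$ such that
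\[
\beta'\frac{1+\sigma}{1-2\sigma}\le\beta,\qquad n_0>\frac{2n_zd_1}{\sigma^2a_*},\qquad
\epsilon=\frac{\sigma}{N+1}\min\Big\{\frac1{n_0},\sqrt{a_*}\Big\}.
\]
Choose $M\ge N$ so that the ages $j>M$ contribute at most a fraction $\epsilon/2$ of $a_N$ and of $m_{NN}$. Let $d_2=\lfloor d/d_1\rfloor$. Only $d_1d_2$ columns of the state are used. The others stay zero and are ignored by the networks.

A \emph{label} is a row vector in $\{\pm d_2^{-1/2}\}^{d_2}$, and random labels are uniform. Let $K$ be a positive integer. A \emph{table} for time $s\in\{0,\ldots,T\}$ is a complete $K$-ary tree with an unlabeled root and further nodes at levels $0,\ldots,N$. A node $\nu$ at level $i$ carries one label $g_{\nu j}$ for each $j\in J_i$ with $j\le T+M-s$. Summing over these $j$, define
\[
\mathsf Z_\nu=\sum_jZ_j\otimes g_{\nu j},\qquad \mathsf W_{\nu l}=\sum_jW_{jl}\otimes g_{\nu j}\quad(l\ge i).
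\]
Consider the two families $\{\mathsf Z_\nu/\sqrt{a_i}:a_i>0\}$ and $\{\mathsf W_{\nu l}/\sqrt{m_{il}}:m_{il}>0\}$. The table is \emph{regular} if the Gram matrix of each family differs from the identity by at most $\epsilon$ in every entry.

Let $\mathrm{cl}$ clip every entry of a matrix to $[-d_2^{-1/2},d_2^{-1/2}]$. Let $\varphi$ equal $0$ on $(-\infty,\sigma]$, equal $1$ on $[1-\sigma,\infty)$, and be affine in between. The network of a table is
\begin{equation}\label{eq:net}
\Psi(z)=\sum_{(i,l):\,m_{il}>0}\ \sum_{\nu\text{ at level }i}\mathsf W_{\nu l}\,\max_{\nu'}\varphi\Big(\frac{\langle\mathrm{cl}(z),\mathsf Z_{\nu'}\rangle}{a_l}\Big).
\end{equation}
Here $\nu'$ ranges over the descendants of $\nu$ at level $l$, with $\nu'=\nu$ when $l=i$. By \eqref{eq:capacity}, $a_l>0$ in every term. Clipping, ramps and maxima have exact ReLU realizations, so $\Psi$ is a ReLU network of size polynomial in $d$ and $K^{N+1}$.

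\begin{lemma}\label{lem:net}
There are positive constants $c_2,c_3,c_4$ such that a table with independent random labels is irregular with probability at most $c_2K^{2N+2}e^{-c_3d_2}$, and every regular table has the following properties.
\begin{enumerate}
\item If $g_0,g_1,\ldots$ are the labels along a path from the root to a leaf, then $\Psi(\sum_jZ_j\otimes g_j)=\sum_jW_j\otimes g_j$.
\item $\Psi$ is $\beta$-Lipschitz.
\item For each $z$, the value $\Psi(z)$ is determined by $z$ and a string of at most $c_4(T+1)d$ bits computed from $z$ and the table.
\end{enumerate}
\end{lemma}

\begin{proof}
For a random table, every off-diagonal Gram entry has mean zero. For two terms belonging to the same node, this uses the orthogonality of the $W_{jl}$. Every diagonal entry has mean within $\epsilon/2$ of $1$, by the choice of $M$. Each entry is an average of $d_2$ independent variables, one for each coordinate of the labels. These variables are bounded by a constant because $\sum_j(|Z_j|+|W_j|)\le1$. Hoeffding's inequality and a union bound give the probability estimate.

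Now let the table be regular. For the first property, put $z=\sum_jZ_j\otimes g_j$. Its entries have modulus at most $d_2^{-1/2}$, so $\mathrm{cl}(z)=z$. Also, $z$ is the sum of the $\mathsf Z_\nu$ along the path. For $\nu'$ at level $l$, the number $\langle z,\mathsf Z_{\nu'}\rangle/a_l$ is therefore within $\epsilon(N+1)/\sqrt{a_*}\le\sigma$ of $1$ if $\nu'$ is on the path, and within $\sigma$ of $0$ otherwise. Thus the maximum in \eqref{eq:net} is $1$ for $\nu$ on the path and $0$ for all other $\nu$. This proves the first property.

Any set of at most $(N+1)n_0$ vectors from one normalized family has a Gram matrix of norm at most $1+\sigma$. Call a node $\nu'$ at a level $l$ with $a_l>0$ \emph{active} at $z$ if $\langle\mathrm{cl}(z),\mathsf Z_{\nu'}\rangle>\sigma a_l$. If $n_0$ nodes were active, summing over them would give
\[
n_0\sigma^2a_*\le\sum_{\nu'}\frac{\langle\mathrm{cl}(z),\mathsf Z_{\nu'}\rangle^2}{a_l}\le(1+\sigma)|\mathrm{cl}(z)|^2\le2n_zd_1,
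\]
contrary to the choice of $n_0$. So fewer than $n_0$ nodes are active. The value $\Psi(z)$ is determined by $z$ and the shape and labels of the subtree formed by these nodes and their ancestors. This proves the third property.

For the second property, write $\Psi=\Psi_0\circ\mathrm{cl}$. The map $\mathrm{cl}$ is $1$-Lipschitz, and $\Psi_0$ is continuous and piecewise affine on the clipping box. At almost every point of the box, the derivative of $\Psi_0$ in a direction $u$ is
\[
\Psi_0'u=\sum_{(\nu,l)}\mathsf W_{\nu l}\,\varphi'_{\nu l}\,\frac{\langle u,\mathsf Z_{\nu'}\rangle}{a_l},\qquad 0\le\varphi'_{\nu l}\le\frac1{1-2\sigma},
\]
where each term has an active maximizer $\nu'$ at level $l$. A node $\nu'$ occurs at most once for each level $i\le l$, since $\nu$ must be its ancestor at that level. There are thus at most $(N+1)n_0$ terms. The two Gram bounds and \eqref{eq:capacity} give
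\[
|\Psi_0'u|^2\le\frac{1+\sigma}{(1-2\sigma)^2}\sum_{\nu'\text{ active}}\Big(\sum_{i\le l}m_{il}\Big)\frac{\langle u,\mathsf Z_{\nu'}\rangle^2}{a_l^2}
\le\frac{(1+\sigma)^2}{(1-2\sigma)^2}\beta'^2|u|^2\le\beta^2|u|^2 .
\]
Since the box is convex, the Lipschitz bound follows.
\end{proof}

The tables are now tied together by the following experiment. Draw independent labels $g=(g_0,\ldots,g_{T+M})$. For each $s=0,\ldots,T$, independently draw a table with independent labels and a uniform path from the root to a leaf. \emph{Plant} $g$ on that path by setting $g_{\nu j}=g_{s+j}$ for its nodes. The path is not marked, and each table on its own still has independent uniform labels.

A deterministic questioner acts at times $t=0,\ldots,T$. At time $t$ it knows $g_0,\ldots,g_{t-1}$ and all earlier answers. It adaptively asks $b'$ one-bit questions, each about a single table $s$ with $t-N\le s\le t$. The \emph{record} consists of $g$ and all the answers.

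\begin{lemma}\label{lem:info}
The law $\mathbb P$ of the record satisfies
\[
\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le(T+1)(N+1)\sqrt{b'/K}
\]
for some law $\widetilde{\mathbb P}$ under which $g^*=(g_{T+N},\ldots,g_{T+M})$ is uniform and independent of the rest of the record.
\end{lemma}

\begin{proof}
A record $h$ determines all the questions. Let $\mathcal L_s(h)$ be the probability that table $s$, planted with the recorded $g$, gives the recorded answers to the questions addressed to it. The tables are independent given $g$. Hence $\mathbb P(h)=p_0\prod_s\mathcal L_s(h)$, where $p_0$ is the probability of any one value of $g$.

Define a \emph{simulator} for table $s$ as follows. To answer a question at time $t$, take a single planted table, with the labels $g_t,g_{t+1},\ldots$ averaged out. Condition it on $g_0,\ldots,g_{t-1}$ and on giving the recorded answers to the earlier questions addressed to table $s$. Sample the answer from this conditional law. If the conditioning event has probability zero, answer $0$. Let $\widetilde{\mathcal L}_s(h)$ be the product of the simulator's probabilities for its answers in $h$. Put
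\[
\widetilde{\mathbb P}=p_0\prod_s\widetilde{\mathcal L}_s,\qquad \mathbb P_s=p_0\,\mathcal L_s\prod_{s'\ne s}\widetilde{\mathcal L}_{s'} .
\]
These are the laws of the record when all tables, or all tables except $s$, are replaced by simulators. Simulators use only labels already revealed, so $\widetilde{\mathbb P}$ has the stated independence property.

For nonnegative numbers $u_s$, we have $(1-\prod_su_s)_+\le\sum_s(1-u_s)_+$. Apply this to $u_s=\mathcal L_s/\widetilde{\mathcal L}_s$ and integrate with respect to $\widetilde{\mathbb P}$. The result is
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\sum_{s=0}^T\mathrm{TV}(\mathbb P_s,\widetilde{\mathbb P}).
\end{equation}

Fix $s$. Let $\mathcal H_t$ consist of $g_0,\ldots,g_{t-1}$ and the answers given up to and including time $t$. Let $Y_i$ be the labels of the planted node of table $s$ at level $i$. Expose the record in time order, with $g_t$ following the answers of time $t$, except that all of $Y_N$ is exposed immediately after time $s+N$.

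Every answer has the same conditional law, given what was exposed before it, under $\mathbb P_s$ and $\widetilde{\mathbb P}$. For the simulated tables this holds by definition. For table $s$ it follows from Bayes' rule, because the factors contributed by the simulators depend only on what has been exposed. The labels $g_0,\ldots,g_{s-1}$ are conditionally uniform under both laws, and each $Y_i$ is conditionally uniform under $\widetilde{\mathbb P}$. The chain rule for relative entropy therefore gives
\[
\mathrm{KL}(\mathbb P_s\,\|\,\widetilde{\mathbb P})=\sum_{i=0}^NI(Y_i;\mathcal H_{s+i}),
\]
where the mutual information is computed under $\mathbb P_s$.

To bound a term, generate $\mathbb P_s$ by first drawing table $s$ and an independent uniform path, and then reading $g_s,g_{s+1},\ldots$ from the path. Let $\mathcal T_1,\ldots,\mathcal T_K$ be the subtrees among which the path chooses at level $i$. They are independent and identically distributed. They are also independent of $g_0,\ldots,g_{s+i-1}$ and of the simulators' random coins. Given those labels and coins, $\mathcal H_{s+i}$ is determined by at most $(N+1)b'$ answers from table $s$. Hence
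\[
\sum_{p=1}^KI(\mathcal T_p;\mathcal H_{s+i})\le I(\mathcal T_1,\ldots,\mathcal T_K;\mathcal H_{s+i})\le(N+1)b' .
\]
The index chosen by the path at level $i$ is uniform and independent of $(\mathcal T_1,\ldots,\mathcal T_K,\mathcal H_{s+i})$, and $Y_i$ is part of the chosen subtree. Thus $I(Y_i;\mathcal H_{s+i})\le(N+1)b'/K$. The relative entropy is at most $(N+1)^2b'/K$ bits, and Pinsker's inequality with \eqref{eq:tv} gives the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\beta_N<\beta<\delta$. There are $c>0$, $r>1$ and $d_0$, depending only on $A,B,C,H,\beta$ and $N$, with the following property. Let $d\ge d_0$, and let $b$ and $T$ be integers in $[1,e^{cd}]$. For every estimator with look-back $N$ that makes at most $b$ calls per sample, there is a run with $|x(0)|\le1$ and $e\equiv0$, $v\equiv0$ on which
\[
|\hat x(T)-x(T)|\ge c\,r^T
\]
with probability at least $1/3$ over the estimator's randomness. The maps $\Phi_0,\ldots,\Phi_T$ of this run are $\beta$-Lipschitz ReLU networks whose size is polynomial in $b$, $d$ and $T$ for fixed $N$.
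\end{theorem}

\begin{proof}
Take $c_4$ to be an integer, and run the planting experiment with
\[
b'=c_4(T+1)db,\qquad K=100(T+1)^2(N+1)^2b' .
\]
Then $K=O(de^{4cd})$. By Lemma \ref{lem:net}, if $c$ is small and $d_0$ is large, all $T+1$ tables are regular with probability at least $19/20$.

For $j<0$, set $W_j=0$ and define $X_j$ by $rX_j=AX_{j+1}+BW_{j+1}$. Put
\[
x(t)=r^t\sum_{\tau=0}^{T+M}X_{\tau-t}\otimes g_\tau,\qquad w(t)=r^t\sum_{\tau=t}^{T+M}W_{\tau-t}\otimes g_\tau .
\]
Then $x(t+1)=Ax(t)+Bw(t)$ and $|x(0)|\le1$. Since $CX_j=0$ for $j\ge0$, the output $y(t)=Cx(t)$ depends only on $g_0,\ldots,g_{t-1}$. If table $s$ is regular and has network $\Psi_s$, define
\[
\Phi_s(z)=r^s\,\Psi_s\Big(r^{-s}z-\sum_{\tau<s}HX_{\tau-s}\otimes g_\tau\Big).
\]
If it is irregular, or if $s>T$, set $\Phi_s=0$. By Lemma \ref{lem:net}, each $\Phi_s$ is $\beta$-Lipschitz, and $\Phi_s(Hx(s))=w(s)$ when table $s$ is regular. So when all tables are regular, $x(0),\ldots,x(T)$ is the beginning of a noise-free run.

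Fix the estimator's random coins. If necessary, extend its behavior, within the same limits on calls, to data that come from no run. The network $\Phi_s$ is determined by table $s$ and $g_0,\ldots,g_{s-1}$. A one-bit question about it is therefore a one-bit question about table $s$. By Lemma \ref{lem:net}, an exact evaluation can be replaced by $c_4(T+1)d$ such questions. For an irregular table, the empty subtree is reported. The estimator thus becomes a questioner to which Lemma \ref{lem:info} applies, and $\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le1/10$.

Let $\mathsf Z^*=\sum_{j=N}^MZ_j\otimes g_{T+j}$, which is an odd function of $g^*$. We can write
\[
H(x(T)-\hat x(T))=u+r^T\mathsf Z^*,
\]
where $u$ depends only on the rest of the record. At least one of $|u+r^T\mathsf Z^*|$ and $|u-r^T\mathsf Z^*|$ is at least $r^T|\mathsf Z^*|$. By the symmetry $g^*\mapsto-g^*$, the event
\[
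|H(x(T)-\hat x(T))|\ge r^T|\mathsf Z^*|
\]
has probability at least $1/2$ under $\widetilde{\mathbb P}$, and hence at least $2/5$ under $\mathbb P$. With probability at least $2/5-1/20>1/3$, it occurs and all tables are regular.

The matrix $\mathsf Z^*$ equals $\mathsf Z_\nu$ for the planted leaf of table $T$. Regularity gives $|\mathsf Z^*|^2\ge a_N/2$, so the error is at least $r^T\sqrt{a_N/2}/\|H\|$. Averaging over the estimator's coins shows that some fixed choice of labels and regular tables has this error with probability at least $1/3$. Decreasing $c$ if necessary gives the statement.
\end{proof}

\begin{corollary}\label{cor:exact}
Each of the following statements is true for $\beta<\beta_N$ and false for $\beta>\beta_N$:
\begin{enumerate}
\item Problem \ref{prob} is solvable.
\item Problem \ref{prob} is solvable with a bounded number of evaluations per sample and no other calls.
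\item Conditions \eqref{eq:lmi1} and \eqref{eq:lmi2} are feasible for some $k$ and $\rho\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:monitor}, the third statement implies the second, which implies the first. Theorem \ref{thm:feasible} gives the third for $\beta<\beta_N$. Now let $\beta>\beta_N$. If $\beta_N=\delta$, Theorem \ref{thm:limit} excludes the first statement. Otherwise, apply Theorem \ref{thm:lower} with a Lipschitz constant strictly between $\beta_N$ and $\min\{\beta,\delta\}$. Choosing $T$ with $cr^T>\Gamma$, and then $d$ large, excludes any proposed constant $\Gamma$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} concerns worst-case time-varying networks and large $d$. Particular networks, a fixed network without inputs, or small $d$ may allow more. The hard networks must be larger than the budget of calls, since otherwise an estimator could copy them and evaluate them later. Each call concerns one network, so an oracle that analyzes several time steps jointly is not covered. On the other hand, the random instance does not depend on the estimator. Any offline information valid for the whole family of hard networks may therefore be built into the design.
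\end{remark}

Two examples show that every step of look-back can matter, and that the order of the plant does not bound the look-back required.

\begin{example}
Let $n_x=n\ge2$ and $H=I$. Consider the chain $x^i(t+1)=x^{i+1}(t)$ for $i<n$, with $x^n(t+1)=w(t)$ and $y=x^1$. Equation \eqref{eq:zero} has no solution, so $\delta=\infty$. In a silent past, $w_0,\ldots,w_{n-1}$ are free, all older $w_j$ vanish, and $|x_j|^2=\sum_{i>j}|w_i|^2$. Thus \eqref{eq:profile} says that $\pi_i\ge\beta^2\sum_{j<i}\pi_j$ for $i\le n-1$. The profile with $\pi_j=0$ for $j<N$ is optimal, and
\[
\beta_N=\frac1{\sqrt{n-1-N}}\quad(N\le n-2),\qquad \beta_{n-1}=\infty .
\]
For $\beta_N<\beta<\beta_{N+1}$, a constant number of forward passes succeeds with look-back $N+1$, while exponentially many verifier calls fail with look-back $N$.
\end{example}

\begin{example}
For $0<\epsilon<1$, let $H=I$, $y=x^3$ and
\[
x^1(t+1)=2x^1(t),\qquad x^2(t+1)=\tfrac2{1-\epsilon}x^2(t),\qquad x^3(t+1)=w(t)-x^1(t)-x^2(t).
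\]
In every solution of \eqref{eq:zero}, $x$ lies on the first or second axis and $|w|=|x|$. Hence $\delta=1$. The sequence
\[
x_j=2^{-j}\big(1,\,-(1-\epsilon)^j,\,0\big),\qquad w_j=2^{-j}\big(1-(1-\epsilon)^j\big)
\]
is a silent past with $|w_j|\le\epsilon j2^{-j}$. It follows that $\sum_{j\ge i}|w_j|^2\le\epsilon^2(i+1)^2\sum_{j\ge i}|x_j|^2$ for every $i$. The left side of \eqref{eq:profile} is a convex combination of tail sums with $i\le N$, so $\beta_N\le\epsilon(N+1)$. For $\beta=1/2$, Problem \ref{prob} is solvable for some $N$, but only if $N+1\ge1/(2\epsilon)$.
\end{example}

\section{Application to Vehicle Platoons and Continuous-Time Systems}

Consider $d$ vehicles with the longitudinal model of the cruise control example in \cite{xiang}. Friction is omitted, and the model is discretized by the Euler method with step $h$. Let $p$, $\upsilon$ and $a$ be the row vectors of positions, velocities and accelerations. Suppose that a network acts on all the velocities and that the monitor sees only the positions:
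\[
p^+=p+h\upsilon,\qquad \upsilon^+=\upsilon+ha,\qquad a^+=(1-2h)a+2h\,\Phi_t(\upsilon),\qquad y=p .
\]
Equation \eqref{eq:zero} has no solution, so $\delta=\infty$. In a silent past, $w_0,w_1,w_2$ are free and all older $w_j$ vanish. Also, $\upsilon_j=0$ for $j\ge1$ and $\upsilon_0=2h^2w_2$. Condition \eqref{eq:profile} becomes $\pi_2\ge4h^4\beta^2\pi_0$, and therefore
\[
\beta_0=\frac1{2h^2},\qquad \beta_1=\infty .
\]
For large platoons, monitors that consult only the current network have a finite limit, whichever verifier they use within the budget of Theorem \ref{thm:lower}. With one step of look-back, Algorithm \ref{alg} can be designed for any Lipschitz constant and works for any number of vehicles. Its noise gain depends on $\beta$ and $h$.

The design also applies to the continuous-time model of \cite{xiang}. Consider
\begin{equation}\label{eq:ct}
\dot x=Ax+f(x)+\Phi(x,u)+e,\qquad y=Cx+v,
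\end{equation}
where $f$ and $\Phi$ are continuous, the input $u$ is known, measurable and locally bounded, and $x(0)$, $e$ and $v$ have known bounds. If $\Phi$ is Lipschitz in $u$ and the input is only known to lie in a box, one can use the midpoint of the box and absorb the difference into $e$. Define
\[
\varsigma(s)=\inf\{|(sI-A)x|:\ x\in\mathbb C^{n_x},\ Cx=0,\ |x|=1\},\qquad \delta_c=\inf_{\mathrm{Re}\,s\ge0}\varsigma(s).
\]

\begin{corollary}
Suppose that $f+\Phi(\cdot,u)$ is $\beta$-Lipschitz in the Euclidean norm for every $u$, with $\beta<\delta_c$. For every sufficiently small sampling period $h$, system \eqref{eq:ct} has a convergent monitor with finite look-back that uses only sampled outputs. Each sample requires a fixed number of exact integrations of the noise-free model over one period.
\end{corollary}

\begin{proof}
If $C$ is injective the claim is immediate, so assume $\delta_c<\infty$. Let $\mathcal F_t$ be the noise-free flow over $[th,(t+1)h]$, and put $\Phi_t=\mathcal F_t-(I+hA)$. The sampled system has the form \eqref{eq:sys} with state matrix $I+hA$ and $B=H=I$. Put $\Lambda=\|A\|+\delta_c$. By Gr\"onwall's inequality, its disturbance is at most $he^{\Lambda h}\sup|e|$, and $\Phi_t$ has Lipschitz constant at most
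\[
h\big(\|A\|(e^{\Lambda h}-1)+\beta e^{\Lambda h}\big)=h(\beta+O(h)).
\]
Its distance to undetectability is $h\inf\{\varsigma(s):|1+hs|\ge1\}$. If $|s|\ge\Lambda$, then $\varsigma(s)\ge\delta_c$. If $|s|<\Lambda$ and $|1+hs|\ge1$, then $\mathrm{Re}\,s\ge-h\Lambda^2/2$. Since $\varsigma$ is $1$-Lipschitz, the distance is at least $h(\delta_c-h\Lambda^2/2)$.

For small $h$, this is positive, so the sampled pair is detectable, and it exceeds the Lipschitz constant of $\Phi_t$. Theorem \ref{thm:limit}, Lemma \ref{lem:lmi} and Theorem \ref{thm:monitor} now apply, because they use no property of $\Phi_t$ other than its Lipschitz constant. Between samples, integrate the model from $\hat x(t)$ and use the radius $e^{\Lambda h}(R(t)+h\sup|e|)$.
\end{proof}

\section{Conclusions}

For identical detectable linear plants coupled by a time-varying Lipschitz network, the supremum of the Lipschitz constants that allow dimension-free monitoring at subexponential cost has been determined for every finite look-back. Below the threshold, a fixed number of forward passes and linear corrections give guaranteed, convergent bounds. Between the threshold and the distance to undetectability, exponentially many calls to verifiers of individual networks do not prevent exponential error growth in the worst case when the number of plants is large. A longer finite look-back restores convergence there. Open questions include the behavior at $\beta=\beta_N$, the least number of evaluations needed near the threshold, and the corresponding thresholds for entrywise Jacobian bounds or for verifiers that analyze several time steps jointly.

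\end{document}
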